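# REGULARIZED DUALITY FOR INF-SUP PROBLEMS BY MEANS OF A SECANT

Claude

*Autonomous unpublished manuscript*

**Introduction.** A real function $L$ on the product of two nonempty sets $X$ and $Y$ has a *primal value* and a *dual value*,

$$\alpha:=\inf_{x\in X}\sup_{y\in Y}L(x,y),\qquad \beta:=\sup_{y\in Y}\inf_{x\in X}L(x,y),$$

which in general differ. Gwinner and Oettli [6] proposed three pairs of *regularized values* $\alpha^*,\beta^*$ and proved $\alpha^*=\beta^*$ for each:

1. For a convex program with a suitable family of penalty terms, $\alpha^*$ comes from relaxing the constraints and $\beta^*$ from penalizing them. Equality holds unless $\alpha^*=+\infty$ and $\beta^*=-\infty$. The proof in [6] verifies Slater's condition and invokes the Kuhn-Tucker theorem. Fan's minimax theorem [4] serves to identify $\beta^*$ with $\beta$.

2. For a perturbation of $L$ subject to two inequalities, $\alpha^*$ is formed from the perturbed primal values, and $\beta^*=\beta$. Here equality is a direct computation.

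3. For arbitrary $L$, the two values are defined through convex hulls in $\mathbf R^Y$ and $\mathbf R^X$. Equality holds unconditionally. The proof in [6] applies the separation theorem in $\mathbf R^X$, represents the separating functional by point evaluations, and shows that its coefficients can be taken to be convex weights.

We give simpler proofs of the two substantial results, the first and the third, at full strength. The idea is that both regularizations leave some slack in the constraints. A Kuhn-Tucker multiplier corresponds to a supporting line of the perturbation function [12]. Given slack, a *secant* is enough, and the multiplier can be written down as the difference of two infima (Lemma 1). One application of this fact proves the first result, and finitely many prove the third. No separation, multiplier or minimax theorem is used. The second result is included for completeness, with the argument of [6]. Theorems and corollaries are numbered as in [6].

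The familiar short arguments in this area rest either on separation, as in Borwein and Zhuang [1] and Cassese [3, Lemma 2], or on the existence and first variation of a minimizer, as in von Neumann and Morgenstern [10], Nikaidô [11] and Calder [2]. Our lemmas need neither a topology nor a minimizer. Their statements are not new: Lemma 1 follows from the Kuhn-Tucker theorem, and Lemma 2 is an approximate form of the theorem of Fan, Glicksberg and Hoffman [5]. The secant inequality for convex functions is classical, and the passage from two functions to finitely many through level sets is due to Kneser [8]; see also Komiya [9]. Our contribution is the use of the secant as multiplier and the proofs that result from it. For further duality theory under closedness assumptions, see [7].

Throughout, convex sets lie in real linear spaces, and $\inf\emptyset=+\infty$.

**Regularization (1).** We begin with the estimate that underlies both this scheme and the third.

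LEMMA 1. *Let $f,g$ be real convex functions on a nonempty convex set $S$, with $\inf_S g\le0$. For every $\varepsilon>0$ there is a $\lambda\ge0$ such that*

$$\inf\{f(x)\mid x\in S,\ g(x)\le\varepsilon\}\le\inf_S\,(f+\lambda g).\tag{1.1}$$

*Proof.* After multiplying $g$ by a positive constant, we may assume $\varepsilon=2$. Put

$$a:=\inf\{f(z)\mid g(z)\le1\},\qquad b:=\inf\{f(z)\mid g(z)\le2\}.$$

Then $b\le a<+\infty$. If $b=-\infty$, there is nothing to prove. Otherwise take

$$\lambda:=a-b.$$

Given $x\in S$ and $s:=g(x)$, we must show $f(x)+\lambda s\ge b$. This is clear for $1\le s\le2$, since then $f(x)\ge b$.

If $s<1$ and $g(z)\le2$, then $g\le1$ at the point $\frac{x+(1-s)z}{2-s}$. Using the convexity of $f$ there and taking the infimum over $z$, we get

$$(2-s)a\le f(x)+(1-s)b.$$

If $s>2$ and $g(z)\le1$, then $g\le2$ at the point $\frac{x+(s-2)z}{s-1}$, and in the same way

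$$(s-1)b\le f(x)+(s-2)a.$$

Each of these two inequalities rearranges to $f(x)+\lambda s\ge2a-b$, and $2a-b\ge b$. ■

The first scheme of [6] has three hypotheses.

(H1): $X$ is convex, $Y$ is a closed convex cone in a topological linear space, and $L(x,y)=f(x)+h(x,y)$. The functions $f$ and $h(\cdot,y)$ are convex. The functions $h(x,\cdot)$ are concave, positively homogeneous and upper semicontinuous.

(H2): $Y$ is the union of nonempty compact convex sets $Y(t)$, $t\in T$.

Under (H1) and (H2), each $p_t(x):=\max_{y\in Y(t)}h(x,y)$ is a real convex function on $X$.

(H3): Every function $\mu_1p_{t_1}+\mu_2p_{t_2}$ with $\mu_1,\mu_2\ge0$ and $t_1,t_2\in T$ is majorized by some $p_t$.

The regularized values are

$$\alpha^*:=\sup_{t\in T}\inf\{f(x)\mid x\in X,\ p_t(x)\le1\},\qquad \beta^*:=\sup_{t\in T}\inf_X\,(f+p_t).$$

THEOREM 1. *Assume (H1)-(H3), and assume that $\beta^*>-\infty$ or $\alpha^*<+\infty$. Then $\alpha^*=\beta^*$.*

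*Proof.* Given $t$ and $\varepsilon>0$, choose $t'$ with $p_t\le\varepsilon p_{t'}$. Wherever $p_{t'}\le1$ we have $f+p_t\le f+\varepsilon$, so $\inf_X(f+p_t)\le\alpha^*+\varepsilon$. Hence $\beta^*\le\alpha^*$.

If $\inf_Xp_t\le0$ for every $t$, then Lemma 1 and (H3) give, for each $t$ and a suitable $\lambda\ge0$,

$$\inf\{f(x)\mid p_t(x)\le1\}\le\inf_X\,(f+\lambda p_t)\le\beta^*.$$

Thus $\alpha^*\le\beta^*$.

Otherwise some $p_t$ is bounded below by a constant $c>0$. By (H3), $p_{t'}\ge2$ for some $t'$, so $\alpha^*=+\infty$ and therefore $\beta^*>-\infty$. But (H3) also gives $\beta^*\ge\beta^*+c$, which forces $\beta^*=+\infty$. ■

To handle several constraints, we impose them one after another. Like Lemma 1, the next statement is independent of (H1)-(H3).

LEMMA 2. *Let $G$ be a convex set of real convex functions on a nonempty convex set $S$, with $\inf_Sg\le0$ for all $g\in G$. Then for any $g_1,\dots,g_n\in G$ and $\varepsilon>0$, the inequalities $g_1\le\varepsilon,\dots,g_n\le\varepsilon$ have a common solution in $S$.*

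*Proof.* The set $S_1:=\{z\in S\mid g_1(z)\le\varepsilon\}$ is nonempty and convex. For each $g\in G$, Lemma 1 provides a $\lambda\ge0$ with

$$\inf_{S_1}g\le\inf_S\,(g+\lambda g_1)\le0,$$

where the last inequality holds because $(g+\lambda g_1)/(1+\lambda)\in G$. So the hypothesis remains true with $S_1$ in place of $S$. Repeat with $g_2,\dots,g_n$. ■

COROLLARY 1. *Assume (H1)-(H3), and assume that $\alpha<+\infty$ or $\beta>-\infty$. Then $\alpha\ge\alpha^*=\beta^*=\beta$.*

*Proof.* By Theorem 1 it suffices to derive $\alpha\ge\alpha^*$ and $\beta=\beta^*$ from (H1) and (H2). By homogeneity, $\alpha$ is the infimum of $f$ over the set where all $p_t\le0$, so $\alpha\ge\alpha^*$. Since the sets $Y(t)$ cover $Y$, we have $\beta\le\beta^*$.

Now fix $t$ and a real $\mu\le\inf_X(f+p_t)$. Each convex function $\mu-L(x,\cdot)$ has infimum at most $0$ on $Y(t)$. The same holds for their convex combinations, because $L$ is convex in $x$. By Lemma 2, the relatively closed sets

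$$\{y\in Y(t)\mid L(x,y)\ge\mu-\varepsilon\}\qquad(x\in X,\ \varepsilon>0)$$

have the finite intersection property. As $Y(t)$ is compact, they have a common point. Hence $\beta\ge\mu$, and $\beta\ge\beta^*$ follows. ■

*Example.* The secant also supplies an explicit penalty parameter. As in [6], assume (H1) and let $Y$ be the union of the sets $Y(t)=tB$, $t>0$, where $B$ is compact, convex and contains $0$. Then $p_t=tP$ with $P:=p_1\ge0$. Put $m(s):=\inf\{f(x)\mid P(x)\le s\}$, and suppose that $\alpha^*=\lim_{s\downarrow0}m(s)$ is finite. For all sufficiently small $s>0$, the proof of Lemma 1 with $g=P/s$ and the inequality $\beta^*\le\alpha^*$ give

$$m(2s)\le\inf_X\,(f+tP)\le\alpha^*\qquad\text{whenever}\quad t>\frac{m(s)-m(2s)}{s}.$$

**Regularization (2).** In this scheme $Y$ and a further set $U$ are subsets of linear spaces, each containing the origin. We are given $\varphi:X\times Y\times U\times Y\to\mathbf R$ with $\varphi(x,y,0,0)=L(x,y)$, and the values to be compared are

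$$\alpha^*:=\sup_{v\in Y}\inf_{u\in U}\inf_{x\in X}\sup_{y\in Y}\varphi(x,y,u,v),\qquad\beta^*:=\beta.$$

The two hypotheses of [6, Theorem 2] require, for all $x\in X$ and $v\in Y$,

(H2′): $\ L(x,v)\le\inf_{u\in U}\varphi(x,v,u,v)$,

(H3′): $\ \inf_{u\in U}\sup_{y\in Y}\varphi(x,y,u,v)\le L(x,v)$.

THEOREM 2. *Under (H2′) and (H3′), $\alpha^*=\beta^*$.*

*Proof.* We have

$$L(x,v)\le\inf_{u}\varphi(x,v,u,v)\le\inf_u\sup_y\varphi(x,y,u,v)\le L(x,v),\tag{2.1}$$

so all these terms agree. Take the infimum over $x$, interchange the two infima, and take the supremum over $v$. ■

COROLLARY 2. *Under (H2′) and (H3′), the equalities $\alpha=\beta$ and $\alpha=\alpha^*$ are equivalent.*

**Regularization (3).** Now $X$ and $Y$ are arbitrary nonempty sets and $L:X\times Y\to\mathbf R$ is arbitrary. Give $\mathbf R^X$ the product topology, and write $\mathbf R^X_+$ and $\mathbf R^Y_+$ for the cones of nonnegative functions. The sets and values considered in [6] are

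$$C:=\{L(\cdot,y)\mid y\in Y\}-\mathbf R_+^X,\qquad D:=\{L(x,\cdot)\mid x\in X\}+\mathbf R_+^Y,$$

$$\alpha^*:=\inf_{u\in\operatorname{conv}D}\ \sup_{y\in Y}u(y),\qquad\beta^*:=\sup_{v\in\operatorname{cl}\operatorname{conv}C}\ \inf_{x\in X}v(x).$$

Put $K:=\operatorname{conv}C$. Let $\Delta$ be the convex hull of the evaluations $v\mapsto v(x)$, $x\in X$. Every $\rho\in\Delta$ is linear, monotone and continuous on $\mathbf R^X$. Since

$$K=\operatorname{conv}\{L(\cdot,y)\mid y\in Y\}-\mathbf R_+^X,\qquad\operatorname{conv}D=\operatorname{conv}\{L(x,\cdot)\mid x\in X\}+\mathbf R_+^Y,\tag{3.1}$$

we have

$$\alpha^*=\inf_{\rho\in\Delta}\sup_{y\in Y}\rho(L(\cdot,y))=\inf_{\rho\in\Delta}\sup_K\rho.\tag{3.2}$$

THEOREM 3. *For every $L:X\times Y\to\mathbf R$ we have $\alpha\ge\alpha^*=\beta^*\ge\beta$.*

*Proof.* (i) The outer inequalities hold because $L(x,\cdot)\in D$ and $L(\cdot,y)\in C$. For $v\in\operatorname{cl}K$ and $\rho\in\Delta$ we have $\inf_Xv\le\rho(v)\le\sup_K\rho$. Thus $\beta^*\le\alpha^*$ by (3.2).

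(ii) It remains to show that every real $\mu\le\alpha^*$ satisfies $\mu\le\beta^*$. By (3.2), Lemma 2 applies to $S=K$ and $G=\{\mu-\rho\mid\rho\in\Delta\}$. Given $x_1,\dots,x_n\in X$ and $\varepsilon>0$, it yields a $v\in K$ with

$$v(x_i)\ge\mu-\varepsilon\qquad(i=1,\dots,n).$$

The function $\min(v,\mu)$ belongs to $K$ by (3.1), and it differs from $\mu$ by at most $\varepsilon$ at each $x_i$. Hence the constant function $\mu$ lies in $\operatorname{cl}K$, and $\mu\le\beta^*$. ■

The proof covers infinite values. It also recovers the observation in [6] that the supremum defining $\beta^*$ is attained when $\beta^*<+\infty$. If $\beta^*$ is finite, the constant function $\beta^*$ attains it by (ii). If $\beta^*=-\infty$, every element of $K$ does.

Finally, $\alpha=\inf_{u\in D}\sup_Yu$ and $\beta=\sup_{v\in C}\inf_Xv$, so Theorem 3 gives

COROLLARY 3. *Suppose that $C$ is closed and convex and that $D$ is convex. Then $\alpha=\beta$.*
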